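\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\g}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{A Short Proof of the Achievable Rate of Private Function Retrieval
from MDS Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the private retrieval of one linear combination of $M$
independent messages from $N$ non-colluding databases that store them with a
linear $(N,K)$ MDS code. Obead and Kliewer showed that the rate
$(1+R_c+\dots+R_c^{M-1})^{-1}$, where $R_c=K/N$, is achievable. We give a
short, self-contained proof of this theorem, valid for every such code over
every finite field. Each query is a uniformly random matrix of full row rank,
and each answer consists of sums of wedge products. No virtual messages, sign
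assignment, or redundancy elimination are needed. The scheme has zero error
and uses messages of length $KN^M$, in place of $KN^V$ for $V$ candidate
combinations.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR) allows a user to download one of several
messages without telling any single database which one \cite{Chor}. Its
capacity was determined in \cite{SJ-PIR} for replicated storage and in
\cite{BU} for MDS coded storage. In private function retrieval (PFR) the user
wants a linear combination of the messages, and the coefficients must stay
hidden. For replicated storage, Sun and Jafar \cite{SJ-PC} proved that PFR
has the same capacity as PIR. Mirmohseni and Maddah-Ali \cite{MM}
independently settled the case of two databases and binary coefficients.

For MDS coded storage, Obead and Kliewer \cite{OK} showed that the PIR
capacity is again achievable, and \cite{OLRK1,OLRK2} extend this to a wider
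class of linear codes. These works follow the route of \cite{SJ-PC}. They
regard the $V$ candidate combinations as virtual messages and generate PIR
queries for all of them, with coordinated symbol indices. Since the resulting
download is too large, they assign signs to the symbols and invoke a lemma
showing that enough of the signed sums are redundant. One must then verify
that the signs do not reveal the demand.

In this paper we prove the theorem of \cite{OK} by working with the $M$
stored messages alone. The databases compute their answers in the exterior
algebra of $\F^M$. The desired combination defines a hyperplane of $\F^M$,
which splits each exterior power into two parts. The user places new symbols
in one part and side information in the other. A database sees only a random
map onto the whole space, and so learns nothing about the splitting. Both
privacy and decoding rest on this one decomposition,
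equation~\eqref{eq:split} below. The download has the right size from the
start, so there is no redundancy lemma to prove.

Several ingredients come from earlier work. The schedule in which side
information is decoded from $K$ databases and reused at the other $N-K$,
together with its multiplicities, is that of \cite{BU}, which builds on
\cite{SJ-PIR}. Hiding a query behind a random invertible matrix is as in
\cite{SJ-T}. In coordinates, our answers are alternating sums with the index
pattern of \cite{SJ-PC} (see Remark~\ref{rem:coord}). Exterior algebra has
been used to replace index bookkeeping in regenerating codes \cite{DLW} and
to construct query spaces for PIR with colluding databases \cite{STXZ}. The
step that we have not found in the literature is to use the invariance of the
exterior algebra under a change of basis to dispense with the virtual
messages.

\section{Problem Statement}
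We write $[a:b]=\{a,\dots,b\}$. All vector spaces and linear maps are over a
finite field $\F$.

\subsection{System Model}
The model is that of \cite{OK}. The messages $W_1,\dots,W_M$ are independent,
uniformly distributed $\tilde L\times K$ matrices over $\F$, so each has
$L=\tilde LK$ symbols. Let $\g_1,\dots,\g_N$ be the columns of a generator
matrix of an $(N,K)$ MDS code. Thus any $K$ of them form a basis of $\F^K$.
Database $n$ stores the vectors $W_1\g_n,\dots,W_M\g_n\in\F^{\tilde L}$, and
the code rate is $R_c=K/N$.

Independently of the messages, the user selects a row vector
$\vv=(v_1,\dots,v_M)$ from a public set $\mathcal V$ of $V$ nonzero vectors,
and wants
\begin{equation*}
\widetilde W=v_1W_1+\dots+v_MW_M .
\end{equation*}
In \cite{OK}, $\mathcal V$ consists of all nonzero vectors up to scaling, so
that $V=(q^M-1)/(q-1)$. Here $\mathcal V$ is arbitrary.

The user generates queries $Q_1,\dots,Q_N$ independently of the messages.
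Database $n$ receives $Q_n$ and returns an answer $A_n$, a fixed function of
$Q_n$ and its stored vectors. A scheme is \emph{private} if, for each $n$,
the distribution of $(Q_n,A_n,W_1,\dots,W_M)$ is the same for all
$\vv\in\mathcal V$. Its rate is
\begin{equation}\label{eq:rate}
\frac{H(\widetilde W)}{\sum_{n=1}^N H(A_n)} .
\end{equation}
A number $R$ is \emph{achievable} if there is a sequence of private schemes
of rate at least $R$, with $L\to\infty$, in which the user decodes
$\widetilde W$ with error probability tending to zero.

\section{Achievable Rate of MDS Coded PFR}
\begin{theorem}\label{thm:main}
Let $M\ge1$ and $1\le K\le N$. For every linear $(N,K)$ MDS code over $\F$
and every set $\mathcal V$ of nonzero coefficient vectors, there is a private
PFR scheme with zero error and message length $L=KN^M$ that downloads
$L(1+R_c+\dots+R_c^{M-1})$ symbols of $\F$. Consequently, every rate
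\begin{equation}\label{eq:main}
R\le\big(1+R_c+\dots+R_c^{M-1}\big)^{-1}
\end{equation}
is achievable. For $K<N$ the right side is $(1-R_c)/(1-R_c^M)$.
\end{theorem}

\begin{remark}
The achievability of \eqref{eq:main} is Theorem~1 of \cite{OK}, where the
message length is $KN^V$. The length $KN^M$ depends on neither $q$ nor $V$.
We do not claim that it is minimal. The case $K=1$ gives the achievability
part of \cite[Thm.~1]{SJ-PC}.
\end{remark}

\begin{remark}
Our queries are dense matrices with at most $N^{2M}$ entries each, and the
user needs $\vv$ to build them. The signed sums of \cite{SJ-PC} are sparse
and can be built from the index of the demand alone. The model requires
neither property.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}
If $K=N$, the user downloads all $ML$ stored symbols. From now on let $K<N$
and $\tilde L=N^M$.

\subsection{Query generation}
\textbf{\textit{1) The splitting:}}
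Let $e_1,\dots,e_M$ be the standard basis of $\F^M$, and let
$\Lambda^0\oplus\dots\oplus\Lambda^M$ be the exterior algebra of $\F^M$, with
$\Lambda^0=\F$ and $\Lambda^1=\F^M$. We need only its basic properties, which
hold in every characteristic \cite[Ch.~XIX]{Lang}. The product $\wedge$ is
bilinear and associative, and vectors satisfy $u\wedge u=0$ and
$u\wedge u'=-u'\wedge u$. For \emph{every} basis $u_1,\dots,u_M$ of $\F^M$,
the $\binom Mk$ products $u_{i_1}\wedge\dots\wedge u_{i_k}$ with
$i_1<\dots<i_k$ form a basis of $\Lambda^k$.

The user picks $f\in\F^M$ with $\vv f=1$ and a basis $h_1,\dots,h_{M-1}$ of
the hyperplane $\ker\vv$. Let $\Gamma^k\subseteq\Lambda^k$ be the span of the
$k$-fold products of the $h_i$, with $\Gamma^0=\F$ and $\Gamma^{-1}=0$. Then
$\dim\Gamma^k=\binom{M-1}{k}$. Take the basis of $\Lambda^k$ obtained from
$f,h_1,\dots,h_{M-1}$, and sort its elements by whether they contain $f$.
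This shows that, for $k\in[0:M]$, the map
\begin{equation}\label{eq:split}
\Gamma^k\oplus\Gamma^{k-1}\to\Lambda^k,\qquad (x,x')\mapsto x+f\wedge x',
\end{equation}
is an isomorphism.

\textbf{\textit{2) Labels:}}
For each \emph{level} $k\in[0:M-1]$ put
\begin{equation*}
c_k=K^{M-1-k}(N-K)^k .
\end{equation*}
Create $N$ groups of $c_k$ labels of level $k$, and assign the $i$-th group
to the $K$ databases $i,\dots,i+K-1$ (modulo $N$). We write $k(p)$ for the
level of a label $p$.

Database $n$ is assigned $Kc_k$ labels of level $k$. For $k\ge1$, the number
of labels of level $k-1$ \emph{not} assigned to it is $(N-K)c_{k-1}=Kc_k$.
Fix any bijection $\sigma_n$ from the first set to the second, for each
$k\ge1$. These choices are public and do not involve $\vv$.

\textbf{\textit{3) Queries:}}
The space $\bigoplus_p\Gamma^{k(p)}$, with one summand for each label, has
dimension
\begin{equation*}
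\sum_{k=0}^{M-1}Nc_k\binom{M-1}{k}=N\big(K+(N-K)\big)^{M-1}=\tilde L .
\end{equation*}
The user privately draws a uniformly random isomorphism
\begin{equation*}
T=(T_p)_p:\ \F^{\tilde L}\to\bigoplus_p\Gamma^{k(p)} .
\end{equation*}
The query $Q_n$ lists, for each label $p$ assigned to database $n$, the
linear map $Q_{n,p}:\F^{\tilde L}\to\Lambda^{k(p)}$ given by
\begin{equation}\label{eq:query}
Q_{n,p}(y)=T_p(y)+f\wedge T_{\sigma_n(p)}(y).
\end{equation}
At level $0$ the second term is omitted. The maps are sent in a fixed order,
as matrices in the public bases formed from $e_1,\dots,e_M$.

\subsection{Answers and rate}
For each label $p$ assigned to it, database $n$ returns
\begin{equation}\label{eq:answer}
A_{n,p}=\sum_{m=1}^M e_m\wedge Q_{n,p}(W_m\g_n)\ \in\Lambda^{k(p)+1}.
\end{equation}
By the binomial theorem, the number of downloaded symbols is
\begin{align*}
D&=N\sum_{k=0}^{M-1}Kc_k\binom{M}{k+1}\\
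 &=NK\,\frac{N^M-K^M}{N-K}=L\,\frac{1-R_c^M}{1-R_c}.
\end{align*}
Since $\vv\ne0$, we have $H(\widetilde W)=L\log q$, while
$\sum_nH(A_n)\le D\log q$. The rate \eqref{eq:rate} is therefore at least
$L/D$, which is the right side of \eqref{eq:main}.

\subsection{Correctness (decodability)}
For each label $p$ define a linear map $\Phi_p:\F^K\to\Lambda^{k(p)+1}$ by
\begin{equation*}
\Phi_p(\g)=\sum_{m=1}^M e_m\wedge T_p(W_m\g).
\end{equation*}
Substituting \eqref{eq:query} into \eqref{eq:answer} and using
$e_m\wedge f=-f\wedge e_m$ gives
\begin{equation}\label{eq:side}
A_{n,p}=\Phi_p(\g_n)-f\wedge\Phi_{\sigma_n(p)}(\g_n).
\end{equation}
The user recovers all the maps $\Phi_p$ by induction on the level. The last
term of \eqref{eq:side} is absent at level $0$ and is otherwise known from
the previous level. Hence the user knows $\Phi_p(\g_n)$ for the $K$ databases
$n$ to which $p$ is assigned. These $\g_n$ form a basis of $\F^K$, so
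$\Phi_p$ is determined.

Now write $e_m=(e_m-v_mf)+v_mf$ to obtain
\begin{equation*}
\Phi_p(\g)=\sum_{m=1}^M(e_m-v_mf)\wedge T_p(W_m\g)
+f\wedge T_p(\widetilde W\g).
\end{equation*}
Each $e_m-v_mf$ lies in $\ker\vv$, so the sum over $m$ lies in
$\Gamma^{k(p)+1}$. Inverting \eqref{eq:split} in degree $k(p)+1$ thus yields
$T_p(\widetilde W\g)$, for every $p$ and every $\g\in\F^K$. Since $T$ is
invertible, the user obtains $\widetilde W$ without error.

\subsection{Privacy}
Regard $Q_n$ as a single linear map
\begin{equation*}
Q_n:\ \F^{\tilde L}\to X=\bigoplus_{k=0}^{M-1}(\Lambda^k)^{\oplus Kc_k}.
\end{equation*}
The space $X$ does not depend on $\vv$. No label occurs twice in the maps
\eqref{eq:query} for database $n$, because $\sigma_n$ is injective and its
values are not assigned to $n$. As $T$ and \eqref{eq:split} are surjective,
it follows that $Q_n$ is surjective.

For any invertible $\tilde L\times\tilde L$ matrix $S$, the map $TS$ has the
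same distribution as $T$, so $Q_nS$ has the same distribution as $Q_n$. Any
two surjections $\F^{\tilde L}\to X$ differ by such an $S$, since column
operations reduce both matrices to $[\,I\ \ 0\,]$. Hence, for every $\vv$,
the query $Q_n$ is uniform over these surjections and independent of the
messages. By \eqref{eq:answer}, $A_n$ is a fixed function of $Q_n$ and the
messages. The scheme is therefore private.

Finally, applying the same queries to successive blocks of $N^M$ rows gives
arbitrarily long messages at the same download per symbol. This completes the
proof. \hfill$\square$

\begin{remark}\label{rem:coord}
The map in \eqref{eq:answer} is a Koszul differential. Let the linear forms
$\lambda_J$, indexed by the $k$-subsets $J$ of $[1:M]$, be the coordinates of
$Q_{n,p}$. The coordinate of $A_{n,p}$ at $I=\{m_0<\dots<m_k\}$ is then
\begin{equation*}
\sum_{j=0}^k(-1)^j\lambda_{I\setminus\{m_j\}}(W_{m_j}\g_n).
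\end{equation*}
The symbol taken from each message is indexed by the set of the other
messages in the sum, as in \cite{SJ-PC}. There, the pattern is imposed on all
$V$ virtual messages to make them look alike. Here it is needed only for the
$M$ stored messages, because \eqref{eq:split} holds for every hyperplane.
\end{remark}

\section{Example}
Take $M=2$, a $(3,2)$ MDS code, and $\vv=(1,1)$, as in the example of
\cite{OK}. Then $c_0=2$, $c_1=1$, and $\tilde L=9$. The groups of level $0$
are $\{1,2\},\{3,4\},\{5,6\}$, and those of level $1$ are
$\{7\},\{8\},\{9\}$. Choose $f=e_1$ and $h_1=e_2-e_1$. The map $T$ amounts to
a random invertible $9\times9$ matrix with rows $\tau_1,\dots,\tau_9$, where
$T_p(y)=\tau_py$ at level $0$ and $T_p(y)=(\tau_py)h_1$ at level $1$. Put
$a_p=\tau_pW_1$ and $b_p=\tau_pW_2$.

\textit{Query construction:}
At level $0$, database $n$ receives $\tau_p$ and returns $a_p\g_n$ and
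$b_p\g_n$. At level $1$, with $s=\sigma_n(p)$, it receives the two
coordinates $\tau_s-\tau_p$ and $\tau_p$ of \eqref{eq:query}. It returns
$(a_p+b_p-b_s)\g_n$, the coefficient of $e_1\wedge e_2$ in
\eqref{eq:answer}. In total it sees a uniformly random list of eight linearly
independent rows, as it would for any other $\vv$. Table~\ref{tab:ex} shows
the answers.

\begin{table}[ht]
\caption{Answers for $N=3$, $K=2$, $M=2$, and $\vv=(1,1)$}
\label{tab:ex}
\centering
\setlength{\tabcolsep}{2.5pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & DB1 & DB2 & DB3\\ \hline
$0$ & $a_p\g_1,\ b_p\g_1$ & $a_p\g_2,\ b_p\g_2$ & $a_p\g_3,\ b_p\g_3$\\
    & $p=1,2,5,6$ & $p=1,2,3,4$ & $p=3,4,5,6$\\ \hline
$1$ & $(a_7+b_7-b_3)\g_1$ & $(a_7+b_7-b_5)\g_2$ & $(a_8+b_8-b_1)\g_3$\\
    & $(a_9+b_9-b_4)\g_1$ & $(a_8+b_8-b_6)\g_2$ & $(a_9+b_9-b_2)\g_3$\\
\hline
\end{tabular}
\end{table}

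\textit{Decoding:}
For $p\le6$, each of $a_p$ and $b_p$ is observed at two databases and is
decoded by the MDS property. After $b_1,\dots,b_6$ are canceled from level
$1$, the same holds for $a_p+b_p$ with $p=7,8,9$. The user now has
$\tau_p(W_1+W_2)$ for all nine $p$. Thus $18$ symbols are retrieved from a
download of $30$. This is the rate $3/5$, which \cite{OK} reaches with
messages of $54$ symbols.

\section{Outer Bound}
The matching converse is known and was not used above. If $\mathcal V$ spans
a space of dimension $r$, no scheme for MDS coded storage has an achievable
rate above $(1+R_c+\dots+R_c^{r-1})^{-1}$ \cite[Thm.~2]{OLRK1}. So
\eqref{eq:main} is tight when $r=M$. When $r<M$, fix a public basis of the
span of $\mathcal V$. The corresponding $r$ combinations of the messages are
independent and uniform, and each database can compute its coded share of
them by linearity. Applying Theorem~\ref{thm:main} to these $r$ combinations
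attains the bound in this case too.

\end{document}
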